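# Feature Purification at the Optimal Radius: One Adversarial Training Run Defends Every $\ell_p$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu and Li studied a two-layer ReLU network on sparse coding data with about $k$ active features out of $d$. They showed that clean training leaves a *dense mixture* in the neurons, and that training against the fast gradient method (FGM) then makes the network robust. Their guarantee needs $k<d^{2/5}$, reaches $\ell_\infty$ radius $k^{-7/4}$, and gives no decrease in the size of the mixtures.

For the same data, network and clean initialization, we prove that $\ell_2$-FGM training reduces the total squared norm of the mixtures from $k^2$ to $\sqrt k$, and purifies every individual neuron. The trained network is robust against worst-case $\ell_p$ perturbations of radius $k^{1/p-1}$, measured in the dictionary basis, **simultaneously for all $p\in[1,\infty]$**. In particular, the $\ell_\infty$ radius becomes $k^{-1}$. A matching lower bound holds for arbitrary classifiers. With one warm-up stage for the training radius, the result covers $k<d^{1/2}$, the whole range in which the clean phase has been analyzed. All exponents are up to an arbitrarily small constant.

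# 1 Introduction

The principle of *feature purification* [1] says that ordinary training finds nearly the right features, but adds to each of them a small dense combination of all the others. Clean inputs hardly notice this mixture, while an adversary can exploit it. Adversarial training is supposed to remove it.

The main theorem of [1] establishes the consequence for accuracy: clean training is not robust, and FGM training is. However, its bound on the mixtures after adversarial training is the same as its bound before. Its $\ell_\infty$ radius is also far below that of a network with pure features.

> **Questions**
>
> *Does adversarial training really shrink the mixture in every neuron? Does it shrink it enough to reach the best possible robustness?*

**Our results.** We answer both questions affirmatively. The table omits factors $d^{O(\varepsilon)}$, where $\varepsilon>0$ is an arbitrarily small constant. For $p\neq2$ it assumes, as [1] does, that the rows and columns of the dictionary have $\ell_1$ norm $d^{o(1)}$.

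| | [1, Theorems 5.3, 5.4, F.1, F.4] | This paper |
|---|---|---|
| $\ell_\infty$ radius | $k^{-7/4}$ | $k^{-1}$, optimal |
| Norms covered | $\ell_2$ or $\ell_\infty$, separate runs | all $\ell_p$ in one run, at optimal radius |
| Sparsity | $k<d^{2/5}$; for $\ell_2$ with constant noise, $k<d^{4/11}$ | $k<d^{1/2}$, any constant noise |
| Total squared mixture | at most $k^2$, as before training | at most $\sqrt k$ |

For $k\le d^{2/5}$ we use the $\ell_2$ algorithm of [1] unchanged, but run it for $d\,\mathrm{polylog}(d)/\eta$ iterations instead of about $k^2/\eta$. This is still shorter than the clean phase. For larger $k$ we begin with a smaller attack radius. Our theorem is specific to $\ell_2$-FGM. We quote the analysis of clean training from [1], and prove everything about the adversarial phase here.

## 1.1 Related Works

**Feature purification.** The closest work is [1]. We take from it the model and the split of a neuron into a feature and a mixture. We also borrow three devices: sign symmetry combined with the Littlewood–Offord inequality, the use of the cubic regularizer to bound the features, and a lower bound on the loss derivative. Xing et al. [14] show that near-minimizers of an adversarial loss are purified within a restricted class of hard-threshold networks. They do not analyze training dynamics.

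**Other data models.** Li and Li [7] analyze adversarial training on patch data. Non-robustness of gradient methods on clustered data is proved in [5, 8]. For data in a subspace, weight decay improves robustness in the orthogonal directions [9]. Here the mixtures persist under weight decay alone.

**Several norms at once.** Robustness in different norms can be incompatible [13]. Croce and Hein [3] certify all $\ell_p$ norms through the convex hull of an $\ell_1$ ball and an $\ell_\infty$ ball. Our top-$k$ ball is such a hull.

**Other ingredients.** Viewing FGM [6] as a penalty on the input gradient is standard [12]. Radius warm-up is used in [11] and in the experiments of [1]. Our lower bound couples the two classes, in the spirit of [2].

# 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_{(k)}$ for the sum of the $k$ largest $|v_j|$. Hölder's inequality gives
$$\|v\|_{(k)}\le k^{1-1/p}\|v\|_p. \tag{2.1}$$
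Fix a constant $\varepsilon\in(0,1/50]$ and an integer $k\in[d^{10\varepsilon},d^{1/2-10\varepsilon}]$.

**Sparse coding model.** The input is $x=\mathbf Mz+\xi$, with $\mathbf M\in\mathbb R^{d\times d}$ orthogonal. The label is $y=\mathrm{sign}\langle w^\star,z\rangle$, where all $|w^\star_j|=\Theta(1)$ and $\mathrm{sign}(0)=1$.

**Assumption 2.1** (as in [1]). *The $z_j$ are independent and symmetric, $|z_j|\in\{0\}\cup[k^{-1/2},1]$, and*
$$\mathbb Ez_j^2=\Theta(1/d),\qquad \Pr[|z_j|=1]=\Omega(1/d),\qquad \Pr[|z_j|=\Theta(k^{-1/2})]=\Omega(k/d).$$

**Noise model.** The noise $\xi=\xi'+\mathbf M\xi''$ is independent of $z$. Here $\xi'\sim\mathcal N(0,\sigma_x^2\mathbf I/d)$ with $\sigma_x=O(1)$. The vector $\xi''$ is independent of $\xi'$ and has independent centered coordinates, of variance $O(1/d)$ and magnitude at most $k^{-0.501}$.

**Robust error.** The robust error against a set $\mathcal K$ is the probability that $x+\delta$ is not classified as $y$ for some $\delta\in\mathcal K$.

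# 3 Warmup Intuitions

This section is informal. Take $\mathbf M=\mathbf I$ and let $u_i$ be the mixture in neuron $i$. After clean training, $\|u_i\|_1\approx k$. About $k$ neurons fire on an input, and the threshold is about $k^{-1/2}$. To withstand $\|\delta\|_\infty\approx1/k$ we need three things.

1. **Silent neurons stay silent.** This needs $\|u_i\|_1\le\sqrt k$ for every $i$.
2. **The linear response is small.** The sum of the firing mixtures must have $\ell_1$ norm at most $k$.
3. **The curvature is small.** Firing neurons may lie near their threshold, where the smoothed activation has curvature $\sqrt k$. This costs $k^{3/2}\|u_i\|_1^2\|\delta\|_\infty^2$, so we need $\|u_i\|_1\le k^{1/4}$ on average.

With unpurified mixtures, the third cost reaches $1$ at $\|\delta\|_\infty=k^{-7/4}$, the radius in [1]. We prove that training achieves all three properties.

# 4 Learner Network and Adversarial Training

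The network has $m=d^{1+\varepsilon}$ neurons and pre-activation noise $\rho\sim\mathcal N(0,\sigma_\rho^2\mathbf I)$:
$$f(w;x,\rho)=\sum_{i=1}^m\phi_{\rho_i}(\langle w_i,x\rangle),\qquad \phi_\rho(h)=\mathrm{ReLU}(h+\rho-b)-\mathrm{ReLU}(-h+\rho-b).$$
Let $\mathbf{Loss}=\log(1+e^{-yf})$ and $\lambda=(\log\log\log d)/d$, and define
$$\mathbf{Obj}(w)=\mathbb E\,\mathbf{Loss}+\lambda\sum_i\big(\|w_i\|^2/2+\|w_i\|^3/3\big).$$
The sample size $n$ and the inverse step size $1/\eta$ are sufficiently large polynomials in $d$.

## 4.1 Clean Training

Let $\gamma>0$ be a sufficiently small constant, and let $\Xi=\Theta(d^{2\gamma\varepsilon})$ be the parameter called $\Xi_2$ in [1]. Clean training [1, Algorithm 1] is gradient descent from $w_i^{\rm init}\sim\mathcal N(0,\sigma_0^2\mathbf I)$, with $\sigma_0=1/\mathrm{poly}(d)$. Its schedule for the bias and noise ends at
$$b=\Xi^{-8}k^{-1/2},\qquad \sigma_\rho=\Theta\big(b(\log\log\log d)^3/\log d\big).$$
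We keep these values. Call neuron $i$ *linked* to feature $j$ if
$$\langle w_i^{\rm init},\mathbf M_j\rangle^2\ge(2+(2-3\gamma)\varepsilon)\sigma_0^2\log d.$$

**Fact 4.1** ([1, Lemma B.2, Theorems C.2 and D.1, Proposition F.8]). *Let $\Omega(d\Xi^6/\eta)\le T\le d^{\log d}/\eta$. With probability $1-o(1)$, each feature is linked to at most $\Xi$ neurons, and all but an $o(1)$ fraction of the first $T$ iterates satisfy:*

- *$|\langle w_i,\mathbf M_j\rangle|=O(\Xi^2)$ for linked pairs;*
- *$|\langle w_i,\mathbf M_j\rangle|\le\Xi^2k/d$ for all other pairs;*
- *$\mathbf{Obj}(w)=o(1)$.*

We use only the following consequence.

**Definition 4.2** (warm start). Partition $[d]$ into *blocks* of size at most a constant $K$. Assign at most $K\Xi$ neurons to each block, and each neuron to at most one block. Assigned neurons are *live*, and the others are *dead*. The *feature* $g_i$ is the projection of $w_i$ onto the dictionary vectors of its block, and is zero for a dead neuron. The *mixture* is $u_i=w_i-g_i$. We call $w$ a *warm start* if
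$$\|\mathbf M^\top g_i\|_\infty\le\Xi^3,\qquad\|\mathbf M^\top u_i\|_\infty\le\Xi^2k/d,\qquad\mathbf{Obj}(w)=o(1).$$

**Lemma 4.3.** *With probability $1-o(1)$, the iterates in Fact 4.1 are warm starts.*

*Proof.* Take as blocks the connected components of the link graph. Links are independent, each with probability $q\le d^{-1-0.85\varepsilon}$. A component with at least $K$ features contains a tree with $K$ features and $l\le K-1$ neurons. The expected number of such trees is $O(d^Km^lq^{K+l-1})=O(d^{1-0.7\varepsilon(K-1)})$. This is $o(1)$ for a large constant $K$. ∎

## 4.2 Adversarial Training

Restart the clock at a warm start $w^{(0)}$, and keep its blocks. As in [1, Algorithm 2], each iteration perturbs every training input by
$$\delta=-y\tau\,\nabla/\|\nabla\|,\qquad \nabla=\nabla_x\mathbb E_\rho f(w;x,\rho).$$
It then draws fresh $\rho$'s and takes a gradient step on the regularized empirical loss, holding the perturbed inputs fixed. When $\|\nabla\|<1$, any $\delta$ of norm at most $\tau$ is allowed.

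Let $T_0=\lceil d\log^2d/\eta\rceil$ and $T_{\mathsf w}=\lceil\log d\rceil T_0$. The radius is $\tau=d^{-\varepsilon}k^{-1/2}$, with one exception: if $k>d^{2/5}$, the first $T_{\mathsf w}$ iterations use $\tau=1/k$.

# 5 Statements and Explanations of the Main Results

## 5.1 Purification and Robustness

**Theorem 5.1** (adversarial training). *Run adversarial training from any warm start, such as the outcome of clean training. With probability $1-o(1)$, every iteration $t\in[3T_{\mathsf w},\,d^{1+\varepsilon/4}/\eta]$ satisfies the following.*

(a) *Purification:*
$$\max_i\|u_i^{(t)}\|\le d^\varepsilon\sqrt{k/d},\qquad \sum_i\|u_i^{(t)}\|^2\le d^{2\varepsilon}\sqrt k .$$

(b) *Worst-case robustness: for $\mathcal K=\{\delta:\|\mathbf M^\top\delta\|_{(k)}\le d^{-2\varepsilon}\}\cup\{\delta:\|\delta\|\le d^{-\varepsilon}k^{-1/2}\}$,*
$$\mathbb E_{x,y,\rho}\sup_{\delta\in\mathcal K}\mathbf{Loss}(w^{(t)};x+\delta,y,\rho)\le\mathbf{Obj}(w^{(0)})+o(1)=o(1).$$
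*Hence both $f$ and $\mathbb E_\rho f$ have robust error $o(1)$ against $\mathcal K$.*

Part (a) is a real decrease. By [1, Lemma E.2], after clean training some set of at most $d\Xi$ neurons has $\sum_i\langle w_i,\mathbf Mw^\star\rangle=\Omega(kd/\Xi^7)$. By Cauchy–Schwarz, this forces $\sum_i\|u_i^{(0)}\|^2\ge k^2/\Xi^{O(1)}$.

Let $\mathcal M$ be the largest $\ell_1$ norm of a row or column of $\mathbf M$. By Riesz–Thorin, $\mathbf M$ and $\mathbf M^\top$ have operator norm at most $\mathcal M$ on every $\ell_p$. Together with (2.1), this gives:

**Corollary 5.2.** *The same network has robust error $o(1)$ against the union, over all $p\in[1,\infty]$, of the $\ell_p$ balls of radius $d^{-2\varepsilon}k^{1/p-1}/\mathcal M$.*

For $k>d^{1/3}$ and $\mathcal M=d^{o(1)}$, the clean network fails at $\ell_\infty$ radius about $k^{-2}$ [1, Theorem E.1]. Adversarial training therefore gains a factor of about $k$, where the earlier guarantee gave $k^{1/4}$.

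## 5.2 Lower Bound

**Theorem 5.3.** *There are a distribution satisfying Assumption 2.1 and a constant $c>0$ such that every classifier has robust error at least $c$ against*
$$\{\mathbf Mv:\ \|v\|_0\le k,\ \|v\|_\infty\le1/k\}.$$

These perturbations have $\ell_2$ norm at most $k^{-1/2}$ and $\ell_p$ norm at most $\mathcal Mk^{1/p-1}$. So no theorem covering all of Assumption 2.1 can improve our exponents. Particular discrete distributions may allow larger radii.

# 6 Overview of the Training Process

Let $p_i$ be the firing rate of neuron $i$. The loss gradient moves $u_i$ by $p_iH$ plus a small error, where $H$ is one vector shared by all neurons.

## 6.1 The Attack Cancels the Common Force

Under clean training, $H$ builds the mixtures. FGM adds to $H$ a negative multiple of $\bar U=\sum_ip_iu_i$. This feedback is fast and nearly cancels $H$, after which weight decay can shrink the mixtures. Since all neurons receive the same $H$, an average bound on the mixtures also bounds each one.

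## 6.2 Symmetry Removes the Remaining Drift

This argument stops at $\|u_i\|\approx\sqrt{k/d}$, because a neuron's own feature biases the inputs on which it fires. However, firing is even in the feature's sign, while the leading bias is odd. We cancel this bias after smoothing the label at scale $k^{-1/4}$. The gain is a factor $k^{1/4}$ on average, which is what Section 3 requires.

# 7 Conclusion

In the sparse coding model, $\ell_2$-FGM training purifies the weights far enough to give optimal robustness in every $\ell_p$ norm. We do not know whether $\ell_\infty$-FGM does the same, or whether the bounds in Theorem 5.1(a) are tight.

# Appendix: Complete Proofs

Sections A–C analyze one iteration. Section D proves the first stage of purification and Section E the second. Sections F and G prove Theorems 5.1 and 5.3.

## A Notations and Warmups

The algorithm commutes with rotations, so we take $\mathbf M=\mathbf I$. From now on,
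$$p=k/d,\qquad\zeta=d^{-\varepsilon/2},\qquad\Lambda=d^{\varepsilon/100},\qquad r=\Lambda^6k/d .$$
We write $A\lesssim B$, or $A=\widetilde O(B)$, if $|A|\le\Xi^CB$ for an absolute constant $C$ and large $d$. This absorbs constants and logarithms, and $\asymp$ is its two-sided version. We choose $\gamma$ so that every such $\Xi^C$ is at most $d^{\varepsilon/1000}$.

"W.o.p." means with super-polynomially small failure probability. All quantities below have polynomially bounded moments, so we discard such failures and omit the resulting additive errors. For instance, $|\rho_i|\le b/4$ w.o.p. We also truncate the Gaussian noise coordinates symmetrically at $\log d/\sqrt d$. The $\xi_j$ are then independent and centered, with $\mathbb E\xi_j^2=O(1/d)$ and $|\xi_j|\le2k^{-0.501}$.

**Activation.** The function $\phi_\rho$ is odd and $2$-Lipschitz, and $|\phi_\rho(h)-h|\le|b-\rho|$. It vanishes on $[-b/2,b/2]$ when $|\rho|\le b/4$. One of its kinks lies within distance $c$ of a given point with probability $\lesssim\sqrt kc$. With $\bar\phi=\mathbb E_\rho\phi_\rho$,
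$$|\bar\phi''|\lesssim\sqrt k,\qquad|\bar\phi'''|\lesssim k,\qquad\mathbb E_\rho|\phi_\rho'(h)-\phi_\rho'(h')|\lesssim\sqrt k|h-h'|. \tag{A.1}$$

**Blocks.** A block $B$ is *active* if $z_B\ne0$. Let $\mathcal A$ be the set of neurons of active blocks, and $v_{\rm act}$ the restriction of $v$ to active blocks. For the block under discussion, put $s=\|z_B\|_1$. Then
$$s\in\{0\}\cup[k^{-1/2},K],\quad\Pr[s\ne0]=\Theta(p),\quad\mathbb Es=O(\sqrt k/d),\quad\mathbb Es^2=O(1/d). \tag{A.2}$$
Let $S=\langle w^\star,z\rangle$. A superscript $0$ means that $z_B$ has been set to zero.

**Lemma A.1** (slabs). *Let $v$ be a function of $(z,\rho)$ that is unchanged by negating any $z_B$, with $v_B$ independent of $z_B$ for every block. Let $t\ge k^{-1/2}$, $c\in\mathbb R$ and $\mathcal S=\{|S-c|\le t\}$. Then $\Pr[\mathcal S]=O(t)$, and*
$$\mathbb E\,1_{\mathcal S}|\langle v,x\rangle|\lesssim t\sqrt{\mathbb E\|v\|^2/d},\qquad\mathbb E\,1_{\mathcal S}\|v_{\rm act}\|_1\lesssim tp\,\mathbb E\|v\|_1 .$$
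*This remains true if one or two blocks are omitted from $S$. The two displayed bounds also hold without $1_{\mathcal S}$ and $t$.*

*Proof.* Condition on $\xi$, $\rho$ and each $z_B$ up to sign. This fixes $v$. W.o.p., $\Omega(k)$ blocks have exactly one nonzero coordinate, and each contributes $\pm\Omega(k^{-1/2})$ to $S$. By Erdős's inequality [4], a sum with independent signs and $l$ terms of size at least $a$ lies in an interval of length $a$ with probability $O(l^{-1/2})$. So $\mathcal S$ has conditional probability $O(t)$.

By Hoeffding's inequality, $|\langle v,z\rangle|\lesssim(\sum_B\langle v,z_B\rangle^2)^{1/2}$ w.o.p. Both $\mathbb E\sum_B\langle v,z_B\rangle^2$ and $\mathbb E\langle v,\xi\rangle^2$ are $O(\mathbb E\|v\|^2/d)$. Finally, $\mathbb E\|v_{\rm act}\|_1=O(p)\,\mathbb E\|v\|_1$. ∎

**The pure network.** Let $\hat F=f(g;z,\rho)$, and let $\Phi(g)$ be the objective of the weights $g$ on the noiseless input $z$. Each $g_i$ ranges over vectors supported on its block. Put
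$$\hat a_i=\phi'_{\rho_i}(\langle g_i,z\rangle),\qquad\alpha_i=\mathbb E_\rho\hat a_i,\qquad p_i=\mathbb E\alpha_i=O(p).$$
Sums over neurons run over the $\widetilde O(d)$ live ones. Let $\Pi_i$ delete the block of neuron $i$, and define
$$\bar U=\sum_ip_iu_i,\qquad D_1=\sum_ip_i\Pi_i,\qquad D_2=\sum_ip_i^2\Pi_i .$$

**The actual network.** With $\bar a_i=\bar\phi'(\langle w_i,x\rangle)$, we have $\nabla=G+U$, where $G=\sum_i\bar a_ig_i$ and $U=\sum_i\bar a_iu_i$. Lemma B.2 shows that dead neurons contribute nothing. Put
$$F=f(w;x+\delta,\rho),\quad a_i=\phi'_{\rho_i}(\langle w_i,x+\delta\rangle),\quad\ell'=\frac1{1+e^{yF}},\quad\psi=y\ell'.$$
The negative loss gradient in $w_i$ is $a_i\psi(x+\delta)$. Define $\hat\psi$ from $\hat F$ in the same way.

**Definition A.2.** Write $\tau=\theta/\sqrt k$. Suppose that
$$k^{-1/2}\le\theta\le\zeta,\qquad\Lambda^6\sqrt{k/(\theta d)}\le R\le\Lambda^6k/\sqrt d,\qquad\theta\sqrt kR^2\le\zeta. \tag{A.3}$$
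We call $w$ *$R$-admissible* if $\Phi(g)\le1/10$ and every neuron has $\|g_i\|_\infty\le2\Xi^3$, $\|u_i\|\le R$ and $\|u_i\|_\infty\le r$.

Each of $k^{-1/2}$, $k/\sqrt d$, $kr$ and $R$ is at most $\zeta$. Define
$$\kappa=\frac{\tau}{\sqrt k+\|\bar U\|}\le\frac\theta k,\qquad\omega=\zeta+k\kappa R\|\bar U\|.$$
Since $\kappa\|\bar U\|\le\tau$,
$$(1+\omega)/\sqrt k\lesssim k^{-1/2}+\theta R\lesssim\zeta. \tag{A.4}$$
We treat $d+1$ seminorms $N$ together, each with three associated numbers:

| $N(v)$ | $X$ | $h$ | $L$ |
|---|---|---|---|
| Euclidean norm | $R$ | $d^{-1/2}$ | $\sqrt{k/d}$ |
| absolute value of coordinate $j$ | $r$ | $1/d$ | $k/d$ |

In each case, $N(u_i)\le X$, $\sqrt kh\le L\le kh$ and $L\le X/\Lambda^6$.

## B Structure of an Admissible Network

Throughout Sections B and C, $w$ is $R$-admissible.

**Lemma B.1.** *Let $c=\sum_ig_i$. Then:*

(a) *$\Pr[|\hat F|\le2]\gtrsim1$.*

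(b) *There are $\gtrsim d$ coordinates with $|c_j|=\Omega(1)$. We call them strong.*

(c) *All diagonal entries of $D_1$ are $\asymp k$, and those of $D_2$ are $\asymp kp$.*

*Proof.* The difference $\hat F-\langle c,z\rangle$ is a sum of independent symmetric block terms. Each is $O(\Xi b)$ and vanishes on an inactive block. Its second moment is therefore $O(k\Xi^2b^2)=O(\Xi^{-14})$.

The variable $\langle c,z\rangle$ has variance $O(\Xi^8)$. Its characteristic function $\varphi$ is nonnegative, because $\Pr[z_j=0]\ge1/2$. Thus
$$\Pr[|\langle c,z\rangle|\le1]\ge\mathbb E(1-|\langle c,z\rangle|)_+=\int\frac{1-\cos t}{\pi t^2}\varphi(t)\,dt=\Omega(\Xi^{-4}).$$
Chebyshev's inequality now gives (a).

Since $\log2-\mathbb E|\hat F|/2\le\Phi\le1/10$, we get $\|c\|^2=\Omega(d)$. Together with $\|c\|_\infty=O(\Xi^4)$, this gives (b). Each strong $j$ has a neuron with $|g_{ij}|=\Omega(1/\Xi)\ge3\sqrt kb$. It fires whenever $j$ is the only nonzero coordinate of its block, so $p_i=\Omega(p)$. This gives (c). ∎

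**Lemma B.2** (regular inputs). *W.o.p. the input satisfies (a)–(c) for both values of $y$. We then call it regular.*

(a) *There are $O(k)$ active blocks, $\|\xi_{\rm act}\|_1\lesssim\zeta$, and $|\langle u_i,x\rangle|\lesssim r$ for every neuron.*

(b) *$N(U-\bar U)\lesssim\sqrt kX$ for every $N$, and $\|\nabla\|\asymp\sqrt k+\|\bar U\|$.*

(c) *Only neurons in $\mathcal A$ fire at $x$ or $x+\delta$. For a neuron $i$ of block $B$,*
$$|\langle w_i,\delta\rangle|\lesssim\omega/k,\qquad\mathbb E_{\rho_i}|a_i-\hat a_i|\lesssim1_{s\ne0}\sqrt k(\|\xi_B\|_1+\omega/k).$$
*Also $|F-\hat F|\lesssim\omega$.*

*Moreover, $\bar\kappa:=\mathbb E[\tau\ell'/\|\nabla\|]\asymp\kappa$, where the expectation is over regular inputs.*

*Proof.* We use Bernstein's inequality in Hilbert space [10]. W.o.p., a sum of independent centered vectors of norm at most $a$ and total second moment $v^2$ has norm $\lesssim a+v$. This gives (a). It follows that neurons outside $\mathcal A$ have $|\langle w_i,x\rangle|\le b/4$.

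The same inequality gives $N(\sum_i\alpha_iu_i-\bar U)\lesssim\sqrt kX$. By (A.1), $\sum_i|\bar a_i-\alpha_i|\lesssim\sqrt k(\zeta+kr)$. This proves the first part of (b).

W.o.p., $\gtrsim k$ strong coordinates $j$ are the only nonzero coordinate of their block. For such $j$, neurons with $|g_{ij}|\ge3\sqrt kb$ have $\bar a_i=1$. Hence
$$\nabla_j=c_j+O(\Xi\sqrt kb)+\widetilde O(kr)=c_j+o(1),$$
and $\|\nabla\|\gtrsim\sqrt k$. Since $\|\nabla-\bar U\|\lesssim\sqrt k$, part (b) follows.

We have $\|\nabla\|_\infty\lesssim1$ and $|\langle u_i,G\rangle|\lesssim kr$. So every neuron, live or dead, has
$$|\langle w_i,\delta\rangle|\lesssim\kappa(1+R\|\bar U\|+\sqrt kR^2)\lesssim\omega/k.$$
By (A.4) this is less than $b/4$. The rest of (c) follows from (a) and (A.1).

Clearly $\bar\kappa\lesssim\kappa$. For the converse, $|f(w;x,\rho)-\hat F|\lesssim\zeta$ by (a). Given $x$ and $y$, the difference $F-f(w;x,\rho)$ is a sum of $\widetilde O(k)$ independent terms of size $\lesssim\kappa+\tau R$. By (A.1) and Hoeffding's inequality, w.o.p. it equals
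$$\langle\nabla,\delta\rangle+\widetilde O\big(k^{3/2}(\kappa+\tau R)^2+\sqrt k(\kappa+\tau R)\big)=\langle\nabla,\delta\rangle+\widetilde O(\zeta).$$
Since $y\langle\nabla,\delta\rangle\le0$, we get $yF\le y\hat F+1$. Lemma B.1(a) then gives $\mathbb E\ell'\gtrsim1$. ∎

**Lemma B.3** (stability of the attack). *Let $x,x'$ be regular and agree outside one block $B$. Use the same $y$ for both. Put $\Delta=\|x-x'\|_1$ and $\varrho=|1-\|\nabla\|/\|\nabla'\||$. Then*
$$\sum_l|\bar a_l-\bar a_l'|\lesssim\sqrt k\Delta,\qquad\varrho\lesssim\Delta,\qquad\sum_{l\in\mathcal A\cup\mathcal A'}|\langle w_l,\delta-\delta'\rangle|\lesssim\omega\Delta,$$
*and $|F-F'|\lesssim(1+\omega)\Delta$. Neurons outside $B$ satisfy $|\bar a_l-\bar a_l'|\lesssim\sqrt kr\Delta$ and $\mathbb E_\rho|a_l-a_l'|\lesssim\Delta$. For every vector $v$,*
$$|\langle v,\delta-\delta'\rangle|\lesssim\kappa\sum_l|\bar a_l-\bar a_l'|\,|\langle v,w_l\rangle|+\varrho|\langle v,\delta\rangle|. \tag{B.1}$$

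*Proof.* Unperturbed pre-activations change by $\widetilde O(\Delta)$ for neurons of $B$, and by at most $r\Delta$ for the others. With (A.1) and $kr\le1$, this gives both bounds on $\bar a$. Hence $\|\nabla-\nabla'\|\lesssim\sqrt k\Delta$ and $\varrho\lesssim\Delta$. The identity
$$\delta-\delta'=-y\tau\frac{\nabla-\nabla'}{\|\nabla'\|}+\Big(1-\frac{\|\nabla\|}{\|\nabla'\|}\Big)\delta$$
gives (B.1) and $\|\delta-\delta'\|\lesssim\tau\Delta$. Outside $B$, therefore, $\mathbb E_\rho|a_l-a'_l|\lesssim\sqrt k(r+\tau)\Delta\lesssim\Delta$.

Neurons of different blocks satisfy $|\langle w_i,w_l\rangle|\lesssim r+R^2$. Summing (B.1) over $v=w_l$, $l\in\mathcal A\cup\mathcal A'$, gives
$$\sum_l|\langle w_l,\delta-\delta'\rangle|\lesssim\kappa\sqrt k\Delta(1+kR^2)+\varrho\omega\lesssim\omega\Delta. \tag{B.2}$$
The bound on $F-F'$ follows. ∎

**Lemma B.4** (samples). *For any constant $C$ and a sufficiently large polynomial $n$, w.o.p. the empirical gradient is within $d^{-C}$ of the population gradient at every admissible iterate in a polynomial time horizon.*

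*Proof.* Hoeffding's inequality handles the fresh $\rho$'s. Replace the attack by $-y\tau\nabla/\max(1,\|\nabla\|)$. By (A.1), the $\rho$-averaged gradient is then polynomially bounded and polynomially Lipschitz on a polynomial ball of weights. A net argument gives uniform convergence. The replacement costs at most $\mathrm{poly}(d)(2-\|\nabla\|)_+$ per sample. The empirical mean of this function also converges uniformly, and its population mean is negligible for admissible $w$ by Lemma B.2(b). ∎

We henceforth omit the sampling errors and the terms of order $\eta^2\mathrm{poly}(d)$. Their total over all iterations is an arbitrarily small inverse polynomial.

## C Gradient Estimates

A superscript $+$ denotes the next iterate, except in Section E.

**Lemma C.1** (features). *One step increases each of $\Phi$ and $\max(\Xi^3,\max_i\|g_i\|_\infty)$ by at most $\widetilde O(\eta\omega/d)$. Also $|p_i^+-p_i|\lesssim\eta(1+\omega)p/d$.*

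*Proof.* Let $j$ lie in the block $B$ of neuron $i$. The variable $\hat a_iz_j$ is odd in $z_B$, so it is orthogonal to every function that does not involve $z_B$. Given $z_B$, we have $\Pr[y\ne y^0]=O(s)$ and $|\hat F-\hat F^0|=O(\Xi^4s)$. Hence
$$|\mathbb E\,\hat a_i\hat\psi z_j|=|\mathbb E\,\hat a_iz_j(\hat\psi-\hat\psi^0)|=O(\Xi^4/d). \tag{C.1}$$

We claim that $\mathbb E\,a_i\psi(x_j+\delta_j)=\mathbb E\,\hat a_i\hat\psi z_j+\widetilde O(\omega/d)$. Dropping $\xi_j+\delta_j$ costs $\widetilde O(p(d^{-1/2}+\kappa))\lesssim\zeta/d$. Replacing $a_i$ by $\hat a_i$ costs $\widetilde O(\omega/d)$, by Lemma B.2(c). What remains is
$$\mathbb E\,\hat a_iz_j\big[(\psi-\hat\psi)-(\psi-\hat\psi)^0\big].$$
If $y\ne y^0$, the bracket is $\widetilde O(\omega)$. If $y=y^0$, then
$$|(F-\hat F)-(F-\hat F)^0|\lesssim\|\xi_B\|_1+\omega s.$$
Here we use Lemma B.2 for the neurons of $B$ and Lemma B.3 for the others. The logistic function has bounded first and second derivatives, and $|F-\hat F|\,|\hat F-\hat F^0|\lesssim\omega s$. So the bracket obeys the same bound, and (A.2) proves the claim.

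The two regularizer gradients differ by $\widetilde O(R/d)$. Thus $g^+=g-\eta\nabla\Phi+\eta\widetilde O(\omega/d)$ entrywise. Since $\|\nabla\Phi\|_1\lesssim1$, the bound on $\Phi$ follows.

If $|g_{ij}|\ge\Xi^3-1$, the cubic regularizer pulls inward with force $\Omega(\Xi^6/d)$, which exceeds (C.1). This gives the second bound. Finally, $|\partial p_i/\partial g_{ij}|\lesssim\sqrt k\,\mathbb E|z_j|\lesssim p$. ∎

Put $H=\mathbb E\,\psi(x+\delta)$, $e_i=\Pi_i\,\mathbb E(a_i-p_i)\psi(x+\delta)$ and $\lambda_i=\lambda(1+\|w_i\|)\asymp1/d$. Then
$$u_i^+=(1-\eta\lambda_i)u_i+\eta p_i\Pi_iH+\eta e_i. \tag{C.2}$$

**Lemma C.2** (mixtures). *Let $\Upsilon=N(\bar U)+\sqrt kX$. Let $h'=h$ for the Euclidean norm, and $h'=(1+\omega)h$ for coordinates. Then*
$$\text{(a)}\ \ N(H+\bar\kappa\bar U)\lesssim h'+\kappa\sqrt kX,\qquad\text{(b)}\ \ N(e_i)\lesssim(1+\omega)\Big(\frac Ld+\frac{p\kappa\Upsilon}{\sqrt k}\Big).$$

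*Proof.* Let $B$ be the block of neuron $i$. We first show that
$$|\mathbb E\,\psi x_j|\lesssim(1+\omega)/d,\qquad|\mathbb E\,a_i\psi x_j|\lesssim(1+\omega)p/d, \tag{C.3}$$
the second for $j\notin B$. Resample $(z_j,\xi_j)$ to obtain $x'$. Then $\psi'$ and $a_i'\psi'$ are orthogonal to $x_j$, so we may subtract them. Given $B$ and the block of $j$, the labels differ with probability $O(|z_j|+|z_j'|)$. When they agree, Lemma B.3 bounds the $\rho$-averaged differences by $\widetilde O((1+\omega)|x_j-x_j'|)$. In the second expectation $B$ must be active, which supplies the factor $p$. This proves (C.3).

(a) Bessel's inequality gives $\|\mathbb E\,\psi x\|=O(d^{-1/2})$. Also $\psi\delta=-\tau\ell'(G+U)/\|\nabla\|$ and $\kappa\,\mathbb E|G_j|\lesssim\kappa p\le1/d$. Combine these with (C.3) and Lemma B.2(b).

(b) Test against a unit vector $v$ vanishing on $B$. In the coordinate case, $v$ is the corresponding basis vector. Consider the two pairs
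$$(q,Q)=\big(\psi\langle v,\delta\rangle,\ \kappa(\|v_{\rm act}\|_1+\Upsilon)\big),\qquad(q,Q)=\big(\psi\langle v,x\rangle,\ |\langle v,x\rangle|\big).$$
In both, $Q$ depends only on the other blocks, and $|q|,|q^0|\lesssim Q$. We have
$$\sum_l|\bar a_l-\bar a_l^0||\langle v,w_l\rangle|\lesssim\sqrt ks(X+r\|v_{\rm act}\|_1).$$
So Lemma B.3 gives, for both pairs,
$$|q-q^0|\lesssim Q\big((1+\omega)s+1_{s\ne0}1_{|S^0|\le O(s)}\big).$$
Since $\alpha_i$ is independent of $q^0$,
$$\mathbb E(a_i-p_i)q=\mathbb E(a_i-p_i)(q-q^0)+\mathbb E(a_i-\alpha_i)q^0 .$$
Neuron $i$ is silent at $x^0+\delta^0$, so $q^0$ does not depend on $\rho_i$. In the last term, average over $\rho_i$ first and use Lemma B.2(c).

Lemma A.1 and (A.2) now bound the total by $\widetilde O((1+\omega)\sqrt k/d)$ times $h+\kappa\Upsilon$ for the first pair, and times $d^{-1/2}$ for the second. This proves the Euclidean case. In the coordinate case, use (C.3) for the second pair. ∎

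## D Purification of Every Neuron

An *epoch* consists of $T_0$ iterations with a fixed radius.

**Theorem D.1.** *Assume (A.3). Suppose an epoch starts with $\Phi\le1/20$ and, for all neurons,*
$$\|g_i\|_\infty\le1.5\,\Xi^3,\qquad\|u_i\|\le R/\Lambda,\qquad\|u_i\|_\infty\le r/\Lambda.$$
*Then all its iterates are $R$-admissible, and the two quantities in Lemma C.1 increase by at most $\widetilde O(\zeta)$. The epoch ends with $\|u_i\|\le R/\Lambda^2$ and $\|u_i\|_\infty\le r/\Lambda^2$.*

*Proof.* Assume admissibility before time $t$. We prove it at time $t$. Time sums run over the earlier iterations of the epoch, so $\sum\eta\lesssim d$. Dead neurons only decay, so consider live ones. Fix $N$ and put
$$Y=N(\bar U),\qquad V^2=\frac1d\sum_iN(u_i)^2,\qquad I=\frac1d\sum\eta\,\omega .$$

**Step 1: the common mixture.** By (C.2) and Lemma C.1,
$$\bar U^+=\bar U+\eta D_2H+\eta\,\mathrm{err},\qquad N(\mathrm{err})\lesssim(1+\omega)pX+k\max_iN(e_i). \tag{D.1}$$
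Insert Lemma C.2. The term $-\bar\kappa D_2\bar U$ contracts $Y$ at rate $\asymp kp\kappa$. By (A.4), it dominates the part of $\mathrm{err}$ that is proportional to $Y$. So there are $\nu\asymp kp\kappa$ and a constant $C$ such that $Z=(Y-\Xi^C\sqrt kX)_+$ satisfies
$$Z^+\le(1-\eta\nu)Z+\eta\,\widetilde O\big((1+\omega)p(kh+X)\big). \tag{D.2}$$
Initially $Z\lesssim kX$. Summing (D.2) and dividing by $k$ gives
$$\sum\eta\,p\kappa Z\lesssim(1+I)(kh+X). \tag{D.3}$$
For the Euclidean norm, $\omega\lesssim\zeta+k\kappa RZ$. Hence $I\lesssim\zeta+R(k/\sqrt d+R)(1+I)$, and so $I\lesssim\zeta$. Lemma C.1 now gives the claims about $\Phi$ and $g$.

**Step 2: the accumulated error.** Lemma C.2(b), (A.4) and (D.3) give
$$\mathcal E:=\sum\eta\max_iN(e_i)\lesssim L+\theta X+(k^{-1/2}+\theta R)(kh+X)\lesssim L+\zeta X\lesssim X/\Lambda^6 .$$

**Step 3: the average neuron.** Let $\langle\cdot,\cdot\rangle_N$ be the semi-inner product of $N$. Since $\Pi_iu_i=u_i$,
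$$d(V^+)^2\le(1-2\eta\lambda)dV^2+2\eta\langle\bar U,H\rangle_N+2\eta\sum_i\langle u_i,e_i\rangle_N. \tag{D.4}$$
By Lemma C.2(a) and the AM–GM inequality,
$$\langle\bar U,H\rangle_N\le\widetilde O(\theta X^2)+\big[\widetilde O(h')Y-\bar\kappa Y^2/2\big].$$
For coordinates, $Y\lesssim kX$ bounds the bracket above by $\widetilde O((1+\omega)XL)$.

For the Euclidean norm, the bracket is positive only if $\tau Y/(\sqrt k+Y)\lesssim h$. Since $h/\tau\le k/\sqrt d\le\zeta$, this forces $Y\lesssim kh/\theta$. The bracket is then at most $\widetilde O(k/(\theta d))\lesssim R^2/\Lambda^{12}$.

The last term of (D.4) contributes $\widetilde O(dX\mathcal E)$ in total. So in both cases
$$V_t\lesssim e^{-\lambda\eta t}X/\Lambda+X/\Lambda^3. \tag{D.5}$$

**Step 4: an individual neuron.** Let $P=D_1^{-1}\sum_lu_l$, so that $N(P)\lesssim V/p$. Summing (C.2) over neurons and using Lemma C.1 gives
$$N(P^+-P-\eta H)\lesssim\frac\eta p\Big(\frac{(1+\omega)V}d+\max_lN(e_l)\Big).$$
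Thus $H$ cancels in the update of $\tilde u_i=u_i-p_i\Pi_iP$:
$$N\big(\tilde u_i^+-(1-\eta\lambda_i)\tilde u_i\big)\lesssim\eta\Big(\frac{(1+\omega)V}d+\max_lN(e_l)\Big).$$
Also $N(\tilde u_i-u_i)\lesssim V$. For $t'\le t$, therefore,
$$N(u_i^{(t)})\lesssim e^{-\lambda\eta(t-t')}N(u_i^{(t')})+\max_{[t',t]}V+\mathcal E .$$
With $t'=0$, the right side is $\widetilde O(X/\Lambda)\le X$, which completes the induction. With $t=T_0$ and $t'=\lfloor T_0/2\rfloor$, it is $\widetilde O(X/\Lambda^3)\le X/\Lambda^2$. ∎

## E A Second-Order Cancellation

In this section $N$ is the Euclidean norm, so $V^2=\frac1d\sum_i\|u_i\|^2$.

**Lemma E.1.** *Suppose $w$ is $R$-admissible, $kR^2\le1$ and $\|\bar U\|+\sqrt kR\lesssim k/(\theta\sqrt d)$. Then*
$$\Big|\sum_i\langle u_i,e_i\rangle\Big|\lesssim\theta V^2+k^{1/4}V/\sqrt d .$$

*Proof.* Under these hypotheses $\omega\lesssim\zeta$ and $|\langle w_l,\nabla\rangle|\lesssim1$. Neurons of different blocks have $|\langle w_i,w_l\rangle|\lesssim1/k$. Expanding $\|\nabla\|^2-\|\nabla'\|^2=\sum_l(\bar a_l-\bar a'_l)\langle w_l,\nabla+\nabla'\rangle$ and using (B.2) improves Lemma B.3 to
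$$\varrho\lesssim\Delta/\sqrt k,\qquad\sum_{l\in\mathcal A\cup\mathcal A'}|\langle w_l,\delta-\delta'\rangle|\lesssim\Delta/\sqrt k. \tag{E.1}$$
Since $\kappa\|U\|\lesssim d^{-1/2}$, every $v$ satisfies
$$|\langle v,x\rangle|+|\langle v,\delta\rangle|\lesssim Q(v):=|\langle v,x\rangle|+\|v_{\rm act}\|_1/k+\|v\|/\sqrt d .$$

Let $W=\sum_i(a_i-p_i)u_i$, and regard $y$ as a parameter in $\delta$, $a_i$ and $\ell'$. Then
$$\sum_i\langle u_i,e_i\rangle=\sum_{y=\pm1}y\,\mathbb E\big[1_{\mathrm{sign}(S)=y}\,\ell'\langle W,x+\delta\rangle\big].$$
Fix $y$ and put $\beta=k^{-1/4}$. Replace the indicator by a function $\pi(S)\in[0,1]$ that agrees with it for $|S|\ge\beta$, with $|\pi'|=O(1/\beta)$ and $|\pi''|=O(1/\beta^2)$.

**Step 1: the cost of smoothing.** The vector $\hat W=\sum_i(\hat a_i-p_i)u_i$ satisfies the hypotheses of Lemma A.1, because $u_i$ vanishes on its own block. Independence of blocks gives $\mathbb E\|\hat W\|^2\lesssim kV^2$. Hence
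$$\mathbb E\,1_{|S|\le\beta}Q(\hat W)\lesssim\beta\sqrt kV/\sqrt d.$$
For $W-\hat W$, condition on the block of neuron $i$. Lemmas B.2(c) and A.1 give
$$\mathbb E\,1_{|S|\le\beta}|a_i-\hat a_i|Q(u_i)\lesssim pk^{-1/2}\beta\|u_i\|/\sqrt d.$$
After summing over $i$, the total cost is $\widetilde O(k^{1/4}V/\sqrt d)$.

**Step 2: freezing the test function.** It remains to sum $\mathbb E(a_i-p_i)\chi q$ over $i$, where $\chi=\ell'\pi(S)$ and $q=\langle u_i,x+\delta\rangle$. Let $B$ be the block of neuron $i$.

For neurons $l$ of $B$, we have $\langle u_i,w_l\rangle=\langle u_i,u_l\rangle$. For the others, $|\bar a_l-\bar a_l^0|\lesssim s/\sqrt k\le s^2$. By (B.1) and (E.1),
$$|q-q^0|\lesssim\kappa\|u_i\|\Big(1_{s\ne0}\sum_{l\text{ in }B}\|u_l\|+s^2\sum_{l\in\mathcal A^0}\|u_l\|\Big)+s^2Q(u_i).$$
Take expectations and sum over $i$. Replacing $q$ by $q^0$ costs $\widetilde O(\theta V^2+V/\sqrt d)$.

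**Step 3: flipping the block.** Let the superscripts $\pm$ refer to the inputs $x^0\pm z_B$, which have the same law. Write $a=a_i$. Then
$$\begin{aligned}\tfrac12\sum_\pm(a^\pm-p_i)\chi^\pm={}&(\alpha_i-p_i)\chi^0+\Big(\frac{a^++a^-}2-\alpha_i\Big)\chi^0\\&+\tfrac12(a^+-p_i)(\chi^++\chi^--2\chi^0)+\tfrac12(a^--a^+)(\chi^--\chi^0).\end{aligned} \tag{E.2}$$
The first term times $q^0$ has mean zero, because $\chi^0q^0$ does not involve $z_B$. The other terms vanish if $s=0$, so assume $s\neq0$. Put $\mu=\|\xi_B\|_1+1/k$. Since $k^2\le d$, we have $\mathbb E\mu^2\lesssim k^{-2}$.

*Activations.* A neuron $l$ of $B$ has perturbed pre-activation $\pm\langle g_l,z\rangle+t_l^\pm$, where $t_l^\pm=\langle w_l,x^0+\delta^\pm\rangle=\widetilde O(\mu)$. Since $\phi_\rho'$ is even,
$$|\bar a_l^+-\bar a_l^-|\lesssim\sqrt k\mu,\qquad\mathbb E_\rho|a^+-a^-|\lesssim\sqrt k\mu .$$
Applying (B.1) with $v=w_i$ gives $|t_i^+-t_i^-|\lesssim\mu/\sqrt k+sk^{-3/2}\lesssim\mu/\sqrt k$. Taylor expansion of $\bar\phi'$ now yields
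$$\Big|\mathbb E_{\rho_i}\frac{a^++a^-}2-\alpha_i\Big|\lesssim\sqrt k|t_i^+-t_i^-|+k\mu^2\lesssim k\mu^2 .$$
We may take this average first, since $\chi^0q^0$ does not depend on $\rho_i$.

*Outputs.* By oddness, the neurons of $B$ contribute $\widetilde O(\mu)$ to $F^++F^--2F^0$. For the other neurons, replacing $\delta^\pm$ by $\delta^0$ costs $\widetilde O(s^2)$ in total, by (E.1). Each of them then contributes a second difference of $\phi_\rho$ with step at most $rs$, whose mean absolute value is $\widetilde O(\sqrt kr^2s^2)$. So
$$\mathbb E_\rho|F^++F^--2F^0|\lesssim\mu+s^2.$$
Since also $|F^\pm-F^0|\lesssim s$, the product rule for differences gives $|\chi^\pm-\chi^0|\lesssim s/\beta$ and
$$\mathbb E_\rho|\chi^++\chi^--2\chi^0|\lesssim\mu+s^2/\beta+\min(1,s^2/\beta^2)\,1_{|S^0|\le\beta+O(s)} .$$

*Summing up.* The variables $s$, $\mu$ and $(S^0,Q(u_i))$ are independent, and $\min(1,s^2/\beta^2)(\beta+s)\le2s^2/\beta$. By Lemma A.1, the mean of (E.2) times $q^0$ is therefore
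$$\lesssim\mathbb E\Big[1_{s\ne0}\Big(k\mu^2+\frac{s^2+\sqrt k\mu s}\beta\Big)\Big]\frac{\|u_i\|}{\sqrt d}\lesssim\frac{\|u_i\|}{\beta d^{3/2}} .$$
The sum over $i$ is $\widetilde O(k^{1/4}V/\sqrt d)$. ∎

## F Proof of Theorem 5.1

### F.1 Purification

Start with $R=\Lambda^6k/\sqrt d$. A warm start meets the initial conditions of Theorem D.1. Indeed, Lemma B.2(a) uses only the size bounds on the weights and gives $|f(w;x,\rho)-\hat F|\lesssim\zeta$. So $\Phi(g^{(0)})\le\mathbf{Obj}(w^{(0)})+o(1)$.

After each epoch, replace $R$ by $\max(R/\Lambda,\Lambda^6\sqrt{k/(\theta d)})$. This reaches its floor in $O(1/\varepsilon)$ epochs. We check the last condition of (A.3).

- If $k\le d^{2/5}$, then $\theta=d^{-\varepsilon}$ and $\theta\sqrt kR^2\le d^{-\varepsilon}\Lambda^{12}\le\zeta$.
- Otherwise the warm-up has $\theta=k^{-1/2}$, so $\theta\sqrt kR^2=R^2\le\zeta$. It ends with $R=\Lambda^6k^{3/4}/\sqrt d$. Then $\sqrt kR^2=\Lambda^{12}k^2/d\le\zeta$, so we may switch to $\theta=d^{-\varepsilon}$.

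There are at most $d^{\varepsilon/4}$ epochs. The total increase in $\Phi$ and in the feature bound is thus $\widetilde O(d^{\varepsilon/4}\zeta)=o(1)$, and Theorem D.1 applies to every epoch. From time $2T_{\mathsf w}$ on, all iterates are admissible with
$$\theta=d^{-\varepsilon},\qquad R=d^{0.56\varepsilon}\sqrt{k/d}.$$
This gives the first bound in (a).

Now $kR^2\le1$, so $\omega\lesssim\zeta$ and $\kappa\asymp\theta/k$. In (D.2) we have $\nu\asymp\theta p$. After one more epoch, and at all later times,
$$\|\bar U\|+\sqrt kR\lesssim k/(\theta\sqrt d). \tag{F.1}$$
So Lemma E.1 applies.

To remove $\langle\bar U,H\rangle$ from (D.4), let $J=\langle\bar U,D_2^{-1}\bar U\rangle$. Then $0\le J\lesssim\theta^{-2}\le\sqrt k$. In (D.1) we now have $\|\mathrm{err}\|\lesssim pR$, and $D_2$ changes by a relative amount $\widetilde O(\eta/d)$ per step. Hence
$$J^+-J=2\eta\langle\bar U,H\rangle+\eta\,\widetilde O(\|\bar U\|R/k+J/d)=2\eta\langle\bar U,H\rangle+\eta\,\widetilde O(\Gamma),$$
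where $\Gamma=d^{1.56\varepsilon}\sqrt k/d$.

Put $\Psi=dV^2-J$. By (D.4), Lemma E.1 and $\lambda d\ge1$,
$$\Psi^+\le\Psi-2\eta\lambda dV^2+\eta\,\widetilde O\big(\theta V^2+k^{1/4}V/\sqrt d+\Gamma\big)\le(1-\eta\lambda)\Psi+\eta\,\widetilde O(\Gamma).$$
After one more epoch, $dV^2\lesssim J+d\Gamma\lesssim d^{1.56\varepsilon}\sqrt k$. The dead neurons have decayed to negligible size. This proves (a).

### F.2 Worst-Case Robustness

Split $\delta\in\mathcal K$ into its $k$ largest coordinates $\delta'$ and the remainder $\delta''$. Then
$$\|\delta'\|_1\le\theta,\qquad\|\delta''\|_\infty\le\theta/k,\qquad\|\delta''\|\le\vartheta:=\theta^2\sqrt d/k .$$
For regular $x$ and a neuron $i$ of block $B$ (empty if the neuron is dead),
$$\langle w_i,x+\delta\rangle=\langle g_i,z\rangle+\langle u_i,\delta''\rangle+\langle g_i,\delta'\rangle+\widetilde O(\|\xi_B\|_1+r+\theta/k).$$
Removing $\langle g_i,\delta'\rangle$ from all neurons changes the output by $\widetilde O(\theta)$. After that, neurons outside $\mathcal A$ are silent, because $R\vartheta\le\theta/\sqrt k\le b/4$. Removing the last term from the neurons in $\mathcal A$ costs $\widetilde O(\zeta)$.

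Each remaining neuron is affine in $\delta''$, unless a kink lies within $\vartheta\|u_i\|$ of $\langle g_i,z\rangle$. That event does not involve $\delta$ and has probability $\widetilde O(\sqrt k\vartheta\|u_i\|)$ over $\rho_i$. On it, linearization costs $O(\vartheta\|u_i\|)$. The linear term is $\langle\bar U+\hat W,\delta''\rangle$. By (F.1) and part (a),
$$\mathbb E\sup_{\delta\in\mathcal K}|f(w;x+\delta,\rho)-\hat F|\lesssim\zeta+\vartheta(\|\bar U\|+\sqrt kV)+p\sqrt k\,\vartheta^2\sum_i\|u_i\|^2\lesssim\zeta+\theta+\theta^2 .$$
The loss is $1$-Lipschitz and $\Phi\le\mathbf{Obj}(w^{(0)})+o(1)$. This proves the inequality in (b). A misclassified point has loss at least $\log2$, and Jensen's inequality transfers the bound to $\mathbb E_\rho f$. ∎

## G Proof of Theorem 5.3

Let $z_j$ be a uniform sign with probability $1/d$. With probability $k/d$, let it be *small*, meaning that $\sqrt kz_j$ has density $q_1(t)=\frac12\cos^2(\pi t/2)$ on $1\le|t|\le3$. Otherwise let $z_j=0$. Assumption 2.1 holds.

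With constant probability, no coordinate equals $\pm1$ and between $k/2$ and $2k$ coordinates are small. Condition on their positions, and let $q$ be their joint density. Fix a small constant $a\in(0,1)$. Let $v$ equal $(a/k)\,\mathrm{sign}(w_j^\star)$ on $\lfloor k/2\rfloor$ of these positions, and zero elsewhere.

The function $\sqrt{q_1}$ is Lipschitz and compactly supported, and squared Hellinger distance is subadditive over products. So
$$\int\big(\sqrt{q(z)}-\sqrt{q(z+v)}\big)^2dz\le k\cdot O(a^2/k)=O(a^2).$$
Let $E=\{z:-\langle w^\star,v\rangle\le\langle w^\star,z\rangle<0\}$. Since $\langle w^\star,v\rangle=\Theta(a)$, the Berry–Esseen theorem gives $\Pr[E]=\Omega(a)$ for large $d$, with a constant independent of $a$.

For $z\in E$, the labels of $z$ and $z+v$ differ. For each $\xi$, the prediction at $z+v+\xi$ is therefore a robust error for one of them. So twice the conditional robust error is at least
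$$\int_E\min\{q(z),q(z+v)\}\,dz\ge\Pr[E]-O(a)\sqrt{\Pr[E]}.$$
Here we used $(q-q')_+\le2\sqrt q\,|\sqrt q-\sqrt{q'}|$ and Cauchy–Schwarz. For small $a$, the right side is at least $\Pr[E]/2=\Omega(1)$. ∎
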